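\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\SC}{\operatorname{SC}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ov}{\mathbf{o}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\textnormal{OPT}}
\newcommand{\Mech}[1]{\textnormal{\textsc{#1}}}
\SetAlgorithmName{Mechanism}{Mechanism}{List of Mechanisms}
\setlist{itemsep=2pt,topsep=4pt}

\title{\bf Tight Social Cost Bounds for Universally Truthful Two-Facility Location with Candidate Locations on the Line and on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

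\begin{abstract}
We consider the problem of placing two different facilities at two distinct candidate locations. The positions of the agents are private, the facilities that each agent approves are public, and an agent pays the sum of her distances to these facilities. For the social cost on the line, Kanellopoulos and Voudouris showed that the best approximation ratio of universally strategyproof mechanisms lies between $5/2$ and $3$, and conjectured that the lower bound is attained. We close this gap with a universally strategyproof mechanism of ratio $5/2$, for any number of agents and any approval preferences. We then consider trees, where the known bounds were $5/2$ and $4$, and prove that the best ratio of universally strategyproof mechanisms for the social cost, in the worst case over all trees, is exactly $3$. Both upper bounds come from one scheme, which draws a representative for each preference type and lets the representatives choose locations in a random order.
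\end{abstract}

\section{Introduction}\label{sec:intro}
A planner who places facilities according to reported positions has to limit the travel cost of the agents without giving any of them a reason to lie. Procaccia and Tennenholtz~\cite{PT} proposed to measure the tension between these goals by the approximation ratio of strategyproof mechanisms. The survey~\cite{Survey} describes the many models that have since been examined in this way.

We work in the model of Kanellopoulos, Voudouris and Zhang~\cite{KVZ}. Two different facilities must occupy two distinct points of a finite candidate set. Every agent is known to approve one facility or both, and her cost is the sum of her distances to those she approves. Two features make the model harder than single-facility location. A facility may take the location that the other one needs, and an agent who approves both facilities may try to exploit this.

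Kanellopoulos and Voudouris~\cite{KV} recently studied universally strategyproof mechanisms in this model. For the social cost, they obtained an asymptotically tight bound of $4$ on general metric spaces. On the line, they proved an upper bound of $3$ and a lower bound of $5/2$. They also conjectured that a certain mechanism, \Mech{Mixed-Percentile}, achieves $5/2$, and mentioned a computer-generated candidate argument which they do not claim as a proof. Their open problems include closing the gap on the line and understanding trees.

\subsection{Our Contribution}
We answer both questions for the social cost and universally strategyproof mechanisms; see Table~\ref{tab:results}.
\begin{itemize}
\item \textbf{The line.} We give a mechanism with approximation ratio $5/2$ (Theorem~\ref{thm:line}), which matches the lower bound of~\cite{KV}. Thus, the conjectured value is correct. Our mechanism differs from \Mech{Mixed-Percentile}, about which we make no claim.
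\item \textbf{Trees.} We give a mechanism with approximation ratio at most $3$ on every tree (Theorem~\ref{thm:tree}), and show that no smaller constant works for all stars with four leaves (Theorem~\ref{thm:tree-lower}).
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lcc@{}}
\toprule
Metric space & Bounds that follow from \cite{KV} & This paper\\
\midrule
Line & $[5/2,\,3]$ & $5/2$\\
Trees & $[5/2,\,4]$ & $3$\\
General & $4$ (as the number of agents grows) & --\\
\bottomrule
\end{tabular}
\caption{The best approximation ratio of universally strategyproof mechanisms for the social cost.}
\label{tab:results}
\end{table}

Our mechanisms draw a single representative for each of the three preference types, independently of the order in which the types choose. We can therefore fix the representatives and compare the orders with each other. On the line, the improvement rests on the following effect. Suppose that the representative of one facility wants the optimal location of the other. This is expensive when she chooses first. But when she chooses second and finds that location taken, she either returns towards her own optimal location, or is far enough from it for the optimal cost to cover her choice. Bounding each order separately loses this saving.

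\subsection{Related Work}
The closest work to ours is~\cite{KV}. It shows, in addition to the results above, that the deterministic upper bound of $7$ from~\cite{KVZ} is tight on the line, and it gives bounds for the max cost. Our building blocks come from these two papers: serial rules in which agents who approve one facility go first, and a rule in which agents who approve both facilities select a pair of locations. From~\cite{KV} we also take the idea of mixing such rules according to the sizes of the types, the analysis by integration over cuts, and the four-instance averaging argument behind our lower bound. The joint analysis of the orders, and the distributions that make it work, are new.

For one facility with candidate locations on the line, Feldman, Fiat and Golomb~\cite{FFG} obtained the optimal randomized ratio of $2$ by selecting an agent of random rank. Our rule on the line belongs to their weighted-percentile family. Uniformly random ranks were used for other purposes in~\cite{ALSW,KVobn}. The incentive properties of order statistics and of medians on trees go back to Moulin~\cite{Moulin} and to Schummer and Vohra~\cite{SV}. Medians of random samples appear in the work of Br\^anzei and Procaccia~\cite{BP}, and medians of three agents in the work of Goel and Lee~\cite{GL} on deliberation.

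Other two-facility models with candidate locations charge an agent for her nearest facility~\cite{Tang} or for her farthest approved facility~\cite{LV}. A different line of work assumes public positions and private preferences~\cite{SerV,KVdisc}.

\section{Preliminaries}\label{sec:prelim}
Let $(T,d)$ be a tree with finitely many edges, each viewed as a line segment. Edges may be unbounded, so the real line is a special case. We write $[x,y]$ for the path between two points, $|S|$ for the length of a path $S$, and $[r]_+=\max\{r,0\}$.

An instance specifies a finite set $C\subseteq T$ of at least two candidate locations, and finitely many agents with private positions in $T$. The agents are publicly partitioned into three \emph{types}: those in $A$ approve only facility $F_1$, those in $B$ approve only facility $F_2$, and those in $D$ approve both. The \emph{sizes} of these types are $a$, $b$ and $c$, respectively. A solution $\w=(w_1,w_2)$ places $F_j$ at $w_j\in C$, subject to $w_1\neq w_2$. With $d(i,y)$ denoting the distance from agent $i$ to $y$, the \emph{social cost} is
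\[
\SC(\w)=\sum_{i\in A\cup D}d(i,w_1)+\sum_{i\in B\cup D}d(i,w_2).
\]

A deterministic mechanism maps reports to a solution. It is \emph{strategyproof} if a false report never lowers the total distance of an agent from her approved facilities. A \emph{universally strategyproof} mechanism draws a deterministic strategyproof mechanism independently of the reports. Its approximation ratio is at most $\rho$ if $\E[\SC(\w)]\le\rho\cdot\SC(\ov)$ for every instance and every solution $\ov=(o_1,o_2)$, where $\w$ is its output. For a point $y$, let $t(y)$ and $s(y)$ be the nearest and second-nearest candidates. One fixed order on $C$ resolves all ties.

We use the following known result only to conclude that our bound on the line is tight.

\begin{theorem}[{\cite[Theorem 3.8]{KV}}]\label{thm:known}
No universally strategyproof mechanism on the line has approximation ratio below $5/2$ for the social cost.
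\end{theorem}

\noindent\textbf{Empty types.}
Our upper bound proofs are valid for any solution $\ov$ and any positive real sizes $a,b,c$, where the agents of a type share its size equally as their weight in the social cost. We give each empty type one dummy agent at a fixed point and size $\eta>0$, and let the mechanism use the limits of its probabilities as $\eta\to0$. These limits exist for both of our mechanisms, and the approximation guarantee passes to the limit. Hence, we assume that $a,b,c>0$ in the upper bounds.

\section{A Basic Mechanism and Its Structural Properties}\label{sec:basic}
In this section, we present the scheme behind both upper bounds, together with the part of the analysis that holds on every tree.

\subsection{The Mechanism}
A \emph{representative rule} makes random choices independently of the reports, and then maps the reports of a type to a point of $T$. We call the rule \emph{monotone} if the following holds for every outcome of its random choices: whenever an agent at $x$ moves the representative from $y$ to $y'$ by misreporting, we have $y\in[x,y']$.

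Mechanism~\ref{mech:basic} is specified by a representative rule and by a distribution $(p_{AB},p_{AD},p_{BA},p_{BD},p_D)$ over five \emph{orders}, which depends only on $a,b,c$. We write
\[
p_A=p_{AB}+p_{AD},\qquad p_B=p_{BA}+p_{BD},\qquad \pi_A=p_A+p_{BA},\qquad \pi_B=p_B+p_{AB}.
\]
So, $p_A$ is the probability that $A$ chooses first, and $\pi_A$ is the probability that $A$ chooses the location of $F_1$. Note that $1-\pi_A=p_{BD}+p_D$ and $1-\pi_B=p_{AD}+p_D$.

\begin{algorithm}[t]
\caption{\Mech{Serial-Representatives}}\label{mech:basic}
\KwIn{The reports of the types $A$, $B$, $D$}
\KwOut{A solution $\w=(w_1,w_2)$}
Independently draw representatives $u$ of $A$, $v$ of $B$, $z$ of $D$, and an order\;
Order $AB$: $w_1\leftarrow t(u)$, and $w_2\leftarrow$ the point of $C\setminus\{w_1\}$ nearest to $v$\;
Order $AD$: $w_1\leftarrow t(u)$, and $w_2\leftarrow$ the point of $C\setminus\{w_1\}$ nearest to $z$\;
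Order $BA$: $w_2\leftarrow t(v)$, and $w_1\leftarrow$ the point of $C\setminus\{w_2\}$ nearest to $u$\;
Order $BD$: $w_2\leftarrow t(v)$, and $w_1\leftarrow$ the point of $C\setminus\{w_2\}$ nearest to $z$\;
Order $D$: $\w\leftarrow(t(z),s(z))$ if $a\ge b$, and $\w\leftarrow(s(z),t(z))$ otherwise\;
\end{algorithm}

\begin{theorem}\label{thm:usp}
With a monotone representative rule, \Mech{Serial-Representatives} is universally strategyproof on every tree.
\end{theorem}

\begin{proof}
Fix all random choices, and consider an agent at $x$ whose misreport moves her representative from $y$ to $y'$. If her type does not appear in the order, the outcome stays the same. Otherwise, the representative selects the set $S(y)$ of its one or two nearest points in a candidate set that does not depend on her report. Her cost is $\sum_{w\in S(y)}d(x,w)$, plus possibly a term that she cannot influence.

Match $S(y)\setminus S(y')$ with $S(y')\setminus S(y)$ arbitrarily. For a matched pair $(w,w')$, let $\psi(\cdot)=d(\cdot,w)-d(\cdot,w')$. Then $\psi(y)\le0\le\psi(y')$, and the two values are not both zero since ties are resolved by a fixed order. On a tree, $\psi$ is monotone along every path. As $y\in[x,y']$, it follows that $\psi(x)\le\psi(y)\le0$. Summing over the pairs shows that the misreport does not lower her cost.
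\end{proof}

\subsection{Bounding the Excess Cost}
Fix an instance and a solution $\ov$. Let $P=[o_1,o_2]$, let $\Delta=|P|$, and let $m$ be the midpoint of $P$. Let $K_1=[m,o_2]$ and $K_2=[o_1,m]$, so that $K_j$ is the half of $P$ that is far from $o_j$. Every statement below has a symmetric version in which the facilities are exchanged.

A \emph{cut} is a point of $T$ other than a vertex, a candidate, or the position of an agent. It splits $T$ into two sides. We assume that the representative rule has a \emph{cut function} $H$: a side that contains a fraction $q$ of a type contains its representative with probability $H(q)$.

For a cut $x$, let $\alpha(x)$ be the fraction of $A$ that $x$ separates from $o_1$. Define $\beta(x)$ in the same way for $B$ and $o_2$, and $\delta_j(x)$ for $D$ and $o_j$. On $P$, we have $\delta_1+\delta_2=1$. Integrating over cuts with respect to length, we can write $\SC(\ov)=\opt_A+\opt_B+\opt_D$, where
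\[
\opt_A=a\int_T\alpha,\qquad \opt_B=b\int_T\beta,\qquad \opt_D=\opt_D^1+\opt_D^2,\qquad \opt_D^j=c\int_T\delta_j .
\]
A cut $x$ lies on $[o_1,u]$ with probability $H(\alpha(x))$, and likewise for the other representatives.

Let $\Phi_1(w)=\sum_{i\in A\cup D}(d(i,w)-d(i,o_1))$, and define $\Phi_2$ symmetrically. The \emph{excess} of $\w$ is $\SC(\w)-\SC(\ov)=\Phi_1(w_1)+\Phi_2(w_2)$. For all points $y$ and $w$, we have $\Phi_1(y)=\int_{[o_1,y]}(a(1-2\alpha)+c(1-2\delta_1))$ and $\Phi_1(w)\le\Phi_1(y)+(a+c)d(y,w)$. Therefore,
\begin{equation}\label{eq:basic}
\Phi_1(w)\le 2\int_{[o_1,y]}\bigl(a(1-\alpha)+c(1-\delta_1)\bigr)+(a+c)\bigl(d(y,w)-d(y,o_1)\bigr).
\end{equation}
For a point $y$, a set $S\subseteq T$ and a number $k\ge0$, define
\begin{gather*}
U(y)=2\int_{[o_1,y]}\bigl(a(1-\alpha)+c\bigr),\qquad V(y)=2\int_{[o_2,y]}\bigl(b(1-\beta)+c\bigr),\\
Z_j(S,k)=2\int_{S\cap[o_j,z]}\bigl(k+c(1-\delta_j)\bigr).
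\end{gather*}
Two consequences of \eqref{eq:basic} are
\begin{align}
\Phi_1(w)&\le U(y)\qquad\text{whenever } d(y,w)\le d(y,o_1),\label{eq:U}\\
\Phi_1(w)&\le Z_1(T,a)+(a+c)\bigl(d(z,w)-d(z,o_1)\bigr).\label{eq:Z}
\end{align}
Also, since $|K_1|=|K_2|$,
\begin{equation}\label{eq:half}
\int_P(1-2\alpha)\le2\int_{K_2}(1-\alpha),\qquad\text{and}\qquad K_2\subseteq[o_1,u]\ \text{ whenever } t(u)=o_2.
\end{equation}

We say that the mechanism is \emph{$\kappa$-balanced} if, for all $q\in[0,1]$,
\begin{equation}\label{eq:balanced}
2(1-\pi_A)H(q)\bigl(a+c(1-q)\bigr)\le\kappa cq
\quad\text{and}\quad
2(1-\pi_B)H(q)\bigl(b+c(1-q)\bigr)\le\kappa cq .
\end{equation}
Since $\E[Z_j(S,k)]=\int_S2H(\delta_j)(k+c(1-\delta_j))$, this implies that, for both values of $j$,
\begin{equation}\label{eq:budget}
(1-\pi_A)\E[Z_j(S,a)]\le\kappa c\int_S\delta_j
\quad\text{and}\quad
(1-\pi_B)\E[Z_j(S,b)]\le\kappa c\int_S\delta_j .
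\end{equation}

Let $\Ex(u,v)$ be the expected excess conditional on $u$ and $v$, where the expectation is over $z$ and the order. We call $(u,v)$ a \emph{conflict} if $t(u)=t(v)\in\{o_1,o_2\}$. We begin with the pairs that are not conflicts.

\begin{lemma}\label{lem:free}
Suppose that the mechanism is $\kappa$-balanced and $(u,v)$ is not a conflict. Let $e_A=\Phi_1(t(u))$ if $t(v)=o_2$, and $e_A=U(u)$ otherwise. Let $e_B=\Phi_2(t(v))$ if $t(u)=o_1$, and $e_B=V(v)$ otherwise. Then
\[
\Ex(u,v)\le\pi_Ae_A+\pi_Be_B+\kappa\,\opt_D .
\]
\end{lemma}

\begin{proof}
In the orders $AB$, $AD$ and $BA$, we have $\Phi_1(w_1)\le e_A$. Indeed, if $t(v)=o_2$, then $t(u)\ne t(v)$, and so $w_1=t(u)$. Otherwise, either $w_1=t(u)$ or $w_2=t(u)=t(v)\neq o_1$, and \eqref{eq:U} applies in both cases. By symmetry, the excess in each of the orders $AB$ and $BA$ is at most $e_A+e_B$.

For the other orders, let $Z_1^*=Z_1(T\setminus K_1,a)$ and $Z_2^*=Z_2(T\setminus K_2,b)$. Let
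\[
h_j=[d(z,o_j)-d(z,o_{3-j})]_+=2\,|K_j\cap[o_j,z]|,
\]
and note that
\begin{equation}\label{eq:ZK}
Z_j(K_j,k)=(k+c)h_j-2c\int_{K_j\cap[o_j,z]}\delta_j .
\end{equation}

\noindent\emph{Order $D$.} Let $\mu=\min\{a,b\}$. We claim that the excess is at most
\begin{equation}\label{eq:orderD}
Z_1^*+Z_2^*+Z_1(K_1,\mu)+Z_2(K_2,\mu).
\end{equation}
By symmetry, suppose that $a\ge b$ and $\w=(t(z),s(z))$. Then $d(z,w_1)\le\min_jd(z,o_j)=d(z,o_1)-h_1$ and $d(z,w_2)\le\max_jd(z,o_j)=d(z,o_2)+h_1$. By \eqref{eq:Z}, the excess is at most $Z_1(T,a)+Z_2(T,b)-(a-b)h_1$, which equals \eqref{eq:orderD}. This argument does not involve $u$ or $v$.

\medskip\noindent\emph{Order $AD$.} We claim that the excess is at most
\begin{equation}\label{eq:orderAD}
e_A+Z_2^*+\one[t(u)=o_1]\,Z_2(K_2,b)+\one[t(u)=o_2]\,Z_1(K_1,b).
\end{equation}
We apply the version of \eqref{eq:Z} for $F_2$, and use that $Z_2(K_2,b)\le(b+c)h_2$.
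\begin{itemize}
\item If $t(u)=o_1$, then $o_2$ is available, so $\Phi_2(w_2)\le Z_2^*+Z_2(K_2,b)$.
\item If $t(u)\notin\{o_1,o_2\}$, then both $o_1$ and $o_2$ are available. Hence $d(z,w_2)\le d(z,o_2)-h_2$, and $\Phi_2(w_2)\le Z_2^*$.
\item If $t(u)=o_2$, then $d(z,w_2)\le d(z,o_1)=d(z,o_2)+h_1-h_2$, so $\Phi_2(w_2)\le Z_2^*+(b+c)h_1$. As there is no conflict, $e_A=U(u)$. By \eqref{eq:half},
\[
\Phi_1(o_2)=a\int_P(1-2\alpha)+c\Delta-2c\int_P\delta_1\le e_A-2c\int_P\delta_1 .
\]
By \eqref{eq:ZK}, the sum of the two bounds is at most $e_A+Z_2^*+Z_1(K_1,b)$.
\end{itemize}
This proves \eqref{eq:orderAD}. The order $BD$ is symmetric.

\medskip
We now average over the orders. The terms $e_A$, $e_B$, $Z_1^*$ and $Z_2^*$ receive weights $\pi_A$, $\pi_B$, $1-\pi_A$ and $1-\pi_B$. The terms of the form $Z_1(K_1,\cdot)$ add up to
\[
p_DZ_1(K_1,\mu)+p_{AD}\one[t(u)=o_2]\,Z_1(K_1,b)+p_{BD}\one[t(v)=o_2]\,Z_1(K_1,a).
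\]
At most one indicator equals $1$. So this sum is at most $(1-\pi_B)Z_1(K_1,b)$ if $t(u)=o_2$, and at most $(1-\pi_A)Z_1(K_1,a)$ otherwise. By \eqref{eq:budget}, its expectation over $z$ is at most $\kappa c\int_{K_1}\delta_1$, while $(1-\pi_A)\E[Z_1^*]\le\kappa c\int_{T\setminus K_1}\delta_1$. These two bounds sum to $\kappa\,\opt_D^1$. Symmetrically, the terms involving $Z_2$ contribute at most $\kappa\,\opt_D^2$.
\end{proof}

In a conflict, the additional cost will be expressed through the function
\begin{equation}\label{eq:Lambda}
\Lambda(q)=p_Ab+(2p_A-\kappa)cq+2p_DH(q)\bigl(b+c(1-q)\bigr)-2p_{AD}\,cqH(q).
\end{equation}

\begin{lemma}\label{lem:conflict}
Suppose that the mechanism is $\kappa$-balanced and $t(u)=t(v)=o_2$. Let $g$ satisfy $d(o_2,C\setminus\{o_2\})\le g\le\Delta$, and let $J$ be the subpath of $P$ of length $g$ centered at $m$. Define
\[
\Theta_g(u)=p_A\Bigl(a\int_P(1-2\alpha)+c(\Delta-g)\Bigr)+p_{BA}\Phi_1(s(u))+\int_J\Lambda(\delta_2).
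\]
Then
\[
\Ex(u,v)\le\Theta_g(u)+\pi_BV(v)+(1-\pi_A)\E[Z_1(T,a)]+\kappa\,\opt_D^2 .
\]
\end{lemma}

\begin{proof}
In order $D$, the excess is at most $Z_1(T,a)+Z_2(T,b)$ by \eqref{eq:orderD}. When $B$ is first, $w_2=o_2$ and $o_1$ remains available. The excess is then $\Phi_1(s(u))$ in order $BA$, and at most $Z_1(T,a)$ in order $BD$.

When $A$ is first, $w_1=o_2$, and
\[
\Phi_1(o_2)=a\int_P(1-2\alpha)+c\int_P(2\delta_2-1)\le a\int_P(1-2\alpha)+c(\Delta-g)+c\int_J(2\delta_2-1).
\]
Some available candidate is within distance $g$ of $o_2$. So, in order $AB$, the version of \eqref{eq:basic} for $F_2$ gives $\Phi_2(w_2)\le V(v)+(b+c)g$. For order $AD$, let $r=|P\cap[o_2,z]|$. Since $o_1$ is available too, and $|J\cap[o_2,z]|\le[r-(\Delta-g)/2]_+$,
\[
d(z,w_2)-d(z,o_2)\le\min\{g,\Delta-2r\}\le g-2\,|J\cap[o_2,z]| .
\]
By \eqref{eq:Z}, in this order
\[
\Phi_2(w_2)\le Z_2(T\setminus J,b)+(b+c)g-2c\int_{J\cap[o_2,z]}\delta_2 .
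\]

We average over the orders and over $z$. The term $V(v)$ has weight $p_{AB}\le\pi_B$, and $Z_1(T,a)$ has weight $1-\pi_A$. The term $Z_2(T\setminus J,b)$ has weight $1-\pi_B$, so it contributes at most $\kappa\,\opt_D^2-\kappa c\int_J\delta_2$ by \eqref{eq:budget}. Writing $(b+c)g$ as an integral over $J$, the total integrand on $J$ is
\[
p_Ac(2\delta_2-1)+p_A(b+c)-\kappa c\delta_2+2p_DH(\delta_2)\bigl(b+c(1-\delta_2)\bigr)-2p_{AD}\,c\delta_2H(\delta_2)=\Lambda(\delta_2).\qedhere
\]
\end{proof}

\section{The Line}\label{sec:line}
We now choose the parameters that give ratio $5/2$ on the line. For a type with $k$ agents, draw $\xi$ uniformly from $[1/8,7/8]$, and take the $\lceil\xi k\rceil$-th leftmost report as the representative. An agent can only push a fixed order statistic away from herself, so this rule is monotone. Its cut function is
\[
H(q)=\min\{1,f(q)\},\qquad\text{where}\quad f(q)=\frac{[8q-1]_+}{6},
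\]
and it satisfies $H(q)+H(1-q)=1$.

The same function determines the order. For $x,y>0$, let $\varphi(x,y)=H\bigl(\frac{x}{x+y}\bigr)$, so that $\varphi(x,y)+\varphi(y,x)=1$. We set
\begin{equation}\label{eq:line-prob}
p_A=\varphi(a,\max\{b,c\}),\quad p_B=\varphi(b,\max\{a,c\}),\quad \pi_A=\varphi(a,c),\quad \pi_B=\varphi(b,c).
\end{equation}
In other words,
\begin{gather*}
p_{AB}=\pi_B-p_B,\qquad p_{BA}=\pi_A-p_A,\qquad p_D=1-p_A-p_B,\\
p_{AD}=p_A+p_B-\pi_B,\qquad p_{BD}=p_A+p_B-\pi_A .
\end{gather*}
These five numbers sum to $1$. The first three are non-negative, because $\varphi$ is non-increasing in its second argument and $p_A+p_B\le\varphi(a,b)+\varphi(b,a)=1$. To see that $p_{AD}\ge0$, observe that $p_B=\pi_B$ if $a\le c$, that $p_A+p_B=1$ if $c\le\min\{a,b\}$, and that $p_A\ge1/2\ge\pi_B$ if $b\le c\le a$. Symmetrically, $p_{BD}\ge0$.

We call the resulting mechanism \Mech{Trimmed-Representatives}. By Theorem~\ref{thm:usp}, it is universally strategyproof.

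Its analysis uses the function
\[
L(p)=\frac{9+6\sqrt{2p}-14p}{16},\qquad p\in[0,1].
\]
Informally, $L(p)$ is the cost to other agents that a type of unit size can pay for, on top of its own cost, when it chooses with probability $p$. We first collect the numerical facts that we need.

\begin{lemma}\label{lem:numeric}
The following hold.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item For $p\in[0,1]$ and $q\ge0$, we have $f(q)\bigl(p(1-q)+L(p)\bigr)\le3q/4$ and $L(p)\ge5/24$.
\item If $p=\varphi(x,y)$, then $\bigl(p+[p-3/4]_+\bigr)y\le xL(p)$.
\item If $p=\varphi(x,y)$, then $p(y-x)\le x/3$ and $(2p-3/2)y\le x/12$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $r=\sqrt{2p}$, so that $p+L(p)=(3+r)^2/16$.

(a) The first inequality is trivial for $q\le1/8$. For $q\geq1/8$, expanding gives
\[
\frac{3q}4-f(q)\bigl(p(1-q)+L(p)\bigr)=\frac16\Bigl(2rq-\frac{3+r}4\Bigr)^2 .
\]
The second holds because $L$ is concave, $L(0)=9/16$, and $L(1)=(6\sqrt2-5)/16>5/24$.

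(b) We may assume that $p>0$. Then $\frac{x}{x+y}\ge\frac{6p+1}8$, that is, $\frac yx\le\frac{7-6p}{6p+1}$. The AM--GM inequality gives $(3r^2+1)(3+r)^2\ge4r^{3/2}\cdot16r^{1/2}=64r^2$. Hence
\[
p+p\,\frac{7-6p}{6p+1}=\frac{4r^2}{3r^2+1}\le\frac{(3+r)^2}{16}=p+L(p),
\]
which settles the case $p\le3/4$. On $[3/4,1]$, we have $6\sqrt{2p}\ge13/3+4p$, by concavity and by checking the two endpoints. So $16L(p)\ge40/3-10p$, and it suffices to note that
\[
\Bigl(\frac{40}3-10p\Bigr)(6p+1)-16\Bigl(2p-\frac34\Bigr)(7-6p)=132p^2-226p+\frac{292}3
\]
is positive, as its discriminant is $-316$.

(c) With $q=x/(x+y)$, the claims read $H(q)(1-2q)\le q/3$ and $(2H(q)-3/2)(1-q)\le q/12$. In each, we may assume that the left-hand side is positive. Then $q>1/8$, and we may replace $H(q)$ by its upper bound $(8q-1)/6$. The claims become $(4q-1)^2\ge0$ and $32q^2-53q+22\ge0$, and the last quadratic has discriminant $-7$.
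\end{proof}

Parts (a) and (b) imply that, for all $x,y>0$ and $q\in[0,1]$,
\begin{equation}\label{eq:pair}
2\varphi(x,y)H(q)\bigl(x(1-q)+y\bigr)\le\tfrac32xq .
\end{equation}
Since $1-\pi_A=\varphi(c,a)$ and $1-\pi_B=\varphi(c,b)$, the mechanism is $\frac32$-balanced. We next bound the function $\Lambda$ for $\kappa=3/2$.

\begin{lemma}\label{lem:Lambda}
For every $q\in[0,1]$,
\begin{align}
\Lambda(q)&\le aL(p_A),\label{eq:L1}\\
\Lambda(q)+2p_{BA}\,cq&\le p_Aa+2aL(\pi_A).\label{eq:L2}
\end{align}
\end{lemma}

\begin{proof}
Let $\tau=p_{AD}+p_D=\varphi(c,b)$ and $\gamma=[2p_A-3/2]_+\le1/2$. By Lemma~\ref{lem:numeric}(b),
\begin{equation}\label{eq:afford}
(p_A+\gamma/2)\max\{b,c\}\le aL(p_A)\qquad\text{and}\qquad\pi_Ac\le aL(\pi_A).
\end{equation}
As $p_A\le\varphi(a,b)$, parts (c) and (a) of that lemma give
\begin{equation}\label{eq:afford2}
p_Ab+[2\pi_A-3/2]_+\,c\le p_Aa+\frac a3+\frac a{12}\le p_Aa+2aL(\pi_A).
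\end{equation}
We also have $q(1-H(q))\le1/2$, since one of the two factors is at most $1/2$. There are three cases.

\medskip\noindent\emph{Case 1: $a\le c$.}
Here $p_{AB}=0$, so $p_D=\tau-p_A$. Since $H(x)\le3x/2$ for all $x\in[0,1]$, we have $\tau(b+c)\le3c/2$. If $\tau>0$, then \eqref{eq:balanced} yields
\[
2p_DH(q)\bigl(b+c(1-q)\bigr)\le\Bigl(1-\frac{p_A}\tau\Bigr)\frac32cq\le\frac32cq-p_A(b+c)q .
\]
If $\tau=0$, then $p_A=p_D=0$, and the inequality between the outer terms is trivial. Substituting in \eqref{eq:Lambda},
\[
\Lambda(q)\le(1-q)p_Ab+q\,p_Ac,\qquad\text{and thus}\qquad\Lambda(q)+2p_{BA}\,cq\le(1-q)p_Ab+q\cdot2\pi_Ac .
\]
Both claims follow from \eqref{eq:afford} and \eqref{eq:afford2}.

\medskip\noindent\emph{Case 2: $c\le a$ and $c\le b$.}
Here $p_D=0$, so $\Lambda(q)=p_Ab+cq\bigl(2p_A-3/2-2\tau H(q)\bigr)$. If $c\le b/2$, the second term is at most $\gamma b/2$. If $c>b/2$, then $2\tau\ge2H(1/3)=5/9>\gamma$, and the second term is at most $\gamma cq(1-H(q))\le\gamma b/2$. So \eqref{eq:L1} follows from \eqref{eq:afford}. Moreover, $\Lambda(q)+2p_{BA}\,cq\le p_Ab+(2\pi_A-3/2)cq$, and \eqref{eq:L2} follows from \eqref{eq:afford2}.

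\medskip\noindent\emph{Case 3: $b\le c\le a$.}
Here $p_{BA}=0$, $p_A=\pi_A\ge1/2$ and $\tau\ge1/2$. In particular, it suffices to prove \eqref{eq:L1}. The function $H$ is $\frac43$-Lipschitz, and $(a+b)(a+c)-2a(b+c)=(a-b)(a-c)\ge0$. Hence
\[
p_D=\varphi(c,a)-\varphi(b,a)\le\frac43\cdot\frac{a(c-b)}{(a+b)(a+c)}\le\frac23\cdot\frac{c-b}{b+c}.
\]
Therefore,
\begin{align*}
\Lambda(q)&=p_Ab+cq\bigl(2p_A-\tfrac32-2\tau H(q)\bigr)+2p_D(b+c)H(q)\\
&\le p_Ab+cq\bigl(\gamma-H(q)\bigr)+\tfrac43(c-b)H(q)\\
&=b\Bigl(p_A+q\bigl(\gamma-H(q)\bigr)\Bigr)+(c-b)\Bigl(\gamma q+H(q)\bigl(\tfrac43-q\bigr)\Bigr).
\end{align*}
The factor of $b$ is at most $p_A+\gamma q(1-H(q))\le p_A+\gamma/2$. Next,
\[
H(q)\bigl(\tfrac43-q\bigr)\le\tfrac43\bigl[q-\tfrac18\bigr]_+\bigl(\tfrac43-q\bigr)\le\tfrac43\bigl(\tfrac{29}{48}\bigr)^2<\tfrac12 ,
\]
so the factor of $c-b$ is at most $\gamma+1/2=\max\{1/2,2p_A-1\}\le p_A$. Thus $\Lambda(q)\le(p_A+\gamma/2)c$, and \eqref{eq:afford} completes the proof.
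\end{proof}

The next lemma captures the saving described in the introduction. It shows that, when $t(v)=o_2$, type $A$ can pay both for its ordinary cost and for all conflicts.

\begin{lemma}\label{lem:shift}
Let $g=d(o_2,C\setminus\{o_2\})$. There is a function $\Psi_A$ on the line such that
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $\pi_A\Phi_1(t(u))\le\Psi_A(u)$ whenever $t(u)\ne o_2$;
\item $\Theta_g(u)\le\Psi_A(u)$ whenever $t(u)=o_2$;
\item $\E[\Psi_A(u)]\le\frac32\opt_A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Orient the line so that $o_1<o_2$, and write $J=[m^-,m^+]$ with $m^\pm=m\pm g/2$. Let $\alpha^-$ and $\alpha^+$ be the averages of $\alpha$ on $[m^-,m]$ and on $[m,m^+]$, and let $\bar\alpha=(\alpha^-+\alpha^+)/2$. Since $\alpha$ is non-increasing on $P$, we have $0\le\alpha^+\le\bar\alpha$. Define
\[
R_1=a\bigl[p_A(1-2\bar\alpha)+L(p_A)\bigr]_+,\qquad R_2=2a\bigl(\pi_A(1-\bar\alpha)+L(\pi_A)\bigr),
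\]
and
\[
U^*(u)=2\int_{[o_1,u]\setminus J}\bigl(a(1-\alpha)+c\bigr),\qquad
\Psi_A(u)=\pi_AU^*(u)+g\cdot
\begin{cases}
0,&u<m,\\
R_1,&m\le u<m^+,\\
R_2,&u\ge m^+.
\end{cases}
\]
Note that $R_1,R_2\ge0$, and that $U^*(u)\ge U(m^-)$ for $u\ge m^-$. A candidate $w\in[o_1,o_2)$ satisfies $w\le o_2-g=2m^--o_1$, so it is at least as close to $m^-$ as $o_1$ is. By \eqref{eq:U},
\begin{equation}\label{eq:between}
\Phi_1(w)\le U(m^-)\qquad\text{for every } w\in C\cap[o_1,o_2).
\end{equation}

(i) If $u\le m^-$, then $U^*(u)=U(u)$, and \eqref{eq:U} applies. If $u>m^-$ and $t(u)<o_2$, then $t(u)\ge o_1$, and \eqref{eq:between} applies. Finally, if $t(u)>o_2$, then $u>o_2\ge m^+$. By \eqref{eq:U} and \eqref{eq:afford},
\[
\pi_A\Phi_1(t(u))\le\pi_AU^*(u)+2g\bigl(\pi_Aa(1-\bar\alpha)+\pi_Ac\bigr)\le\pi_AU^*(u)+gR_2 .
\]

(ii) Since $t(u)=o_2$, we have $u\ge m$. Both parts of $P\setminus J$ have length $(\Delta-g)/2$. Bounding $1-2\alpha$ by $1$ on the right part, we get
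\begin{equation}\label{eq:first}
a\int_P(1-2\alpha)+c(\Delta-g)\le U(m^-)+ga(1-2\bar\alpha)\le U^*(u)+ga(1-2\bar\alpha).
\end{equation}
Suppose that $u<m^+$. Then $d(u,o_1)<(\Delta+g)/2$, while every candidate to the right of $o_2$ is at distance more than $o_2+g-m^+=(\Delta+g)/2$ from $u$. So $s(u)\in[o_1,o_2)$, and $\Phi_1(s(u))\le U^*(u)$ by \eqref{eq:between}. Together with \eqref{eq:first} and \eqref{eq:L1}, this gives $\Theta_g(u)\le\pi_AU^*(u)+gR_1$.

Suppose now that $u\ge m^+$. As $d(u,s(u))\le d(u,o_1)$, inequality \eqref{eq:basic} gives
\[
\Phi_1(s(u))\le U^*(u)+2ga(1-\bar\alpha)+2c\int_J\delta_2 .
\]
Together with \eqref{eq:first} and \eqref{eq:L2}, we obtain
\[
\Theta_g(u)\le\pi_AU^*(u)+ga\bigl(p_A(1-2\bar\alpha)+2p_{BA}(1-\bar\alpha)+p_A+2L(\pi_A)\bigr)=\pi_AU^*(u)+gR_2 .
\]

(iii) By \eqref{eq:pair}, $\pi_A\E[U^*(u)]\le\frac32a\int_{T\setminus J}\alpha$. Since $\int_J\alpha=g\bar\alpha$, it remains to show that
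\[
R:=R_1\Pr[u\ge m]+(R_2-R_1)\Pr[u\ge m^+]\le\tfrac32a\bar\alpha .
\]
Some cut $x\in(m^-,m)$ has $\alpha(x)\le\alpha^-$, so $\Pr[u\ge m]\le H(\alpha(x))\le f(\alpha^-)$. In the same way, $\Pr[u\ge m^+]\le f(\alpha^+)$. Hence
\[
R\le R_1f(2\bar\alpha-\alpha^+)+[R_2-R_1]_+\,f(\alpha^+).
\]
For fixed $\bar\alpha$, the right-hand side is convex in $\alpha^+\in[0,\bar\alpha]$, because $f$ is convex. Its values at the endpoints are $R_1f(2\bar\alpha)$ and $\max\{R_1,R_2\}f(\bar\alpha)$. As $f$ is non-decreasing,
\[
R\le\max\{R_1f(2\bar\alpha),\,R_2f(\bar\alpha)\}.
\]
Lemma~\ref{lem:numeric}(a), applied with $(p,q)=(p_A,2\bar\alpha)$ and with $(p,q)=(\pi_A,\bar\alpha)$, bounds both terms by $\frac32a\bar\alpha$.
\end{proof}

Our main result follows by putting the lemmas together.

\begin{theorem}\label{thm:line}
On the line, \Mech{Trimmed-Representatives} has approximation ratio at most $5/2$ for the social cost.
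\end{theorem}

\begin{proof}
Let $\Psi_B$ be given by the symmetric version of Lemma~\ref{lem:shift}, and define
\[
\chi_A=\begin{cases}\Psi_A(u),&t(v)=o_2,\\ \pi_AU(u),&\text{otherwise,}\end{cases}
\qquad
\chi_B=\begin{cases}\Psi_B(v),&t(u)=o_1,\\ \pi_BV(v),&\text{otherwise.}\end{cases}
\]
We claim that $\Ex(u,v)\le\chi_A+\chi_B+\frac32\opt_D$ for all $u$ and $v$. If there is no conflict, this follows from Lemma~\ref{lem:free} and Lemma~\ref{lem:shift}(i). If $t(u)=t(v)=o_2$, then $\chi_A=\Psi_A(u)$ and $\chi_B=\pi_BV(v)$, and it follows from Lemma~\ref{lem:conflict}, Lemma~\ref{lem:shift}(ii) and \eqref{eq:budget}. A conflict at $o_1$ is symmetric.

The representatives $u$ and $v$ are independent. So, for every $v$, we have $\E[\chi_A\mid v]\le\frac32\opt_A$, by Lemma~\ref{lem:shift}(iii) if $t(v)=o_2$ and by \eqref{eq:pair} otherwise. Likewise, $\E[\chi_B\mid u]\le\frac32\opt_B$. Consequently,
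\[
\E[\SC(\w)]-\SC(\ov)\le\tfrac32\bigl(\opt_A+\opt_B+\opt_D\bigr)=\tfrac32\SC(\ov).\qedhere
\]
\end{proof}

In view of Theorem~\ref{thm:known}, this determines the optimal ratio.

\begin{corollary}
For the social cost on the line, the optimal approximation ratio of universally strategyproof mechanisms equals $5/2$.
\end{corollary}

\section{Trees}\label{sec:trees}
On a tree, a displaced representative near $m$ may choose a candidate on a side branch instead of returning towards $o_1$. The saving in Lemma~\ref{lem:shift} is then lost, and we show that the optimal ratio rises to $3$.

\bigskip\noindent\textbf{Upper bound.}
To obtain the representative of a type, sample three of its agents uniformly with replacement. Take the median of their reports, which is the unique point on all three paths between them. This rule is monotone. An agent who is not sampled has no influence, and a truthful agent who is sampled at least twice is at the median. If she is sampled once, the median is the projection of her report onto the path between the other two reports. The median lies on the side of a cut that holds at least two samples, so the cut function is
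\[
H(q)=3q^2-2q^3 .
\]
Give the types the weights
\[
\omega_A=4a^2,\qquad\omega_B=4b^2,\qquad\omega_D=3c^2 .
\]
Draw the first type with probability proportional to its weight. If it is not $D$, draw the second type in the same way from the remaining two. Then $\pi_A=\omega_A/(\omega_A+\omega_D)$ and $\pi_B=\omega_B/(\omega_B+\omega_D)$. We call this mechanism \Mech{Triple-Representatives}. It is universally strategyproof by Theorem~\ref{thm:usp}.

\begin{lemma}\label{lem:tree}
Let $\ell=\frac12+\frac{1-\pi_A}3$. Then $\max\{\pi_Ac,\,p_Ab\}\le a\ell$. Moreover, for all $q\in[0,1]$ and $k\ge0$,
\begin{align}
H(q)\bigl(\pi_A(1-q)+\ell\bigr)&\le q,\label{eq:T1}\\
2\omega_DH(q)\bigl(k+c(1-q)\bigr)&\le(4k^2+2\omega_D)\,cq.\label{eq:T2}
\end{align}
\end{lemma}

\begin{proof}
We have $p_Ab\le a^2b/(a^2+b^2)\le a/2$, and $(\pi_Ac/a)^2=\frac43\pi_A(1-\pi_A)\le\frac14+\frac{1-\pi_A}3\le\ell^2$.

Write $H(q)=\lambda q$ with $\lambda=q(3-2q)\le9/8$. Since $1-\lambda(3/2-q)=(2q-1)^2(2-q)/2$, we have $\lambda(3/2-q)\le1$. Inequality \eqref{eq:T1} follows from
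\[
\lambda\bigl(\pi_A(1-q)+\ell\bigr)=\pi_A\lambda\bigl(\tfrac32-q\bigr)+(1-\pi_A)\tfrac56\lambda\le1 .
\]
For \eqref{eq:T2}, we need $6\lambda kc+6\lambda(1-q)c^2\le4k^2+6c^2$. This is the sum of the inequalities $6\lambda kc\le4k^2+\frac94\lambda^2c^2\le4k^2+3\lambda c^2$ and $6\lambda(1-q)c^2\le6c^2-3\lambda c^2$.
\end{proof}

\begin{theorem}\label{thm:tree}
On every tree, \Mech{Triple-Representatives} has approximation ratio at most $3$ for the social cost.
\end{theorem}

\begin{proof}
Dividing \eqref{eq:T2} with $k=a$ by $\omega_A+\omega_D$, and \eqref{eq:T2} with $k=b$ by $\omega_A+\omega_B+\omega_D$, gives
\begin{align}
2(1-\pi_A)H(q)\bigl(a+c(1-q)\bigr)&\le(2-\pi_A)cq,\label{eq:T3}\\
2p_DH(q)\bigl(b+c(1-q)\bigr)&\le(2-2p_A-p_B)cq.\label{eq:T4}
\end{align}
By \eqref{eq:T3} and its symmetric version, the mechanism is $2$-balanced. In this proof, let
\[
\Psi_A(u)=2a\int_{[o_1,u]}\bigl(\pi_A(1-\alpha)+\ell\bigr),
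\]
and define $\Psi_B(v)$ symmetrically. By \eqref{eq:T1}, $\E[\Psi_A(u)]\le2\,\opt_A$, and likewise $\E[\Psi_B(v)]\le2\,\opt_B$. It therefore suffices to show that, for all $u$ and $v$,
\begin{equation}\label{eq:tree-goal}
\Ex(u,v)\le\Psi_A(u)+\Psi_B(v)+2\,\opt_D .
\end{equation}
Lemma~\ref{lem:tree} gives $\pi_AU(u)\le\Psi_A(u)$ and $\pi_BV(v)\le\Psi_B(v)$. If there is no conflict, \eqref{eq:tree-goal} follows from Lemma~\ref{lem:free}, since $e_A\le U(u)$ and $e_B\le V(v)$ by \eqref{eq:U}.

Otherwise, by symmetry, let $t(u)=t(v)=o_2$. We apply Lemma~\ref{lem:conflict} with $g=\Delta$, so that $J=P$. As $p_{BA}\le\min\{p_B,\pi_A\}$, inequalities \eqref{eq:T4} and \eqref{eq:T3} yield
\[
\Lambda(q)\le p_Ab-p_{BA}\,cq\qquad\text{and}\qquad(1-\pi_A)\E[Z_1(T,a)]\le2\,\opt_D^1-p_{BA}\,c\int_P\delta_1 .
\]
Using $\delta_1+\delta_2=1$ on $P$ and $\Phi_1(s(u))\le U(u)$, we obtain
\[
\Ex(u,v)\le p_A\Bigl(a\int_P(1-2\alpha)+b\Delta\Bigr)+p_{BA}\bigl(U(u)-c\Delta\bigr)+\Psi_B(v)+2\,\opt_D .
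\]
By \eqref{eq:half} and $\Delta=2|K_2|$, the first two terms sum to at most
\[
2\int_{[o_1,u]}\pi_Aa(1-\alpha)+2\int_{K_2}p_Ab+2\int_{[o_1,u]\setminus K_2}p_{BA}\,c .
\]
Both $p_Ab$ and $p_{BA}\,c$ are at most $a\ell$, so this is at most $\Psi_A(u)$.
\end{proof}

\medskip\noindent\textbf{Lower bound.}
As in the proof of Theorem~\ref{thm:known} in~\cite{KV}, we use two agents per facility and average over four instances. On a star, we can force a loss for both facilities: the one that obtains a contested location, and the one that does not.

\begin{theorem}\label{thm:tree-lower}
For every $\rho<3$, there is a star with four leaves on which no universally strategyproof mechanism has approximation ratio at most $\rho$ for the social cost. This holds even with four agents, each approving one facility.
\end{theorem}

\begin{proof}
Let $\varepsilon>0$ be small. The candidates are the leaves $y_0,y_1,y_2,y_3$, at distances $1-4\varepsilon$, $1-2\varepsilon$, $1$ and $1$ from the center. For $k\in\{2,3\}$, let $x_k$ be the point at distance $\varepsilon/2$ from the center on the edge to $y_k$. From nearest to farthest, the candidates are strictly ordered as
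\[
y_0,\ y_1,\ y_k,\ y_{5-k}\quad\text{at }x_k,\qquad\qquad y_k,\ y_0,\ y_1,\ y_{5-k}\quad\text{at }y_k .
\]
At $y_0$, the unique second-nearest candidate is $y_1$.

Two agents approve only $F_1$, and two approve only $F_2$. For a deterministic strategyproof mechanism $M$, let $M_j(x,x')$ be the location of $F_j$ when its agents report $x$ and $x'$ and the other two agents report $y_0$. For $x=x'=y_1$, the optimal cost is $0$. So a universally strategyproof mechanism with finite ratio draws, with probability $1$, an $M$ such that $M_j(y_1,y_1)=y_1$ for both $j$. Fix such an $M$.

Let $r_j=M_j(y_0,y_0)$. When the agents of $F_j$ move one at a time from $y_1$ to $y_0$, strategyproofness prevents the distance of $F_j$ from $y_0$ from increasing. So $r_j\in\{y_0,y_1\}$. Both $r_1$ and $r_2$ come from the instance with all agents at $y_0$, and hence $\{r_1,r_2\}=\{y_0,y_1\}$. Next, move the agents of $F_j$ one at a time from $y_0$ to $x_k$. Both positions rank $y_0$ first and $y_1$ second, so a change in the location of $F_j$ would give a profitable misreport at one of them. Thus $M_j(x_k,x_k)=r_j$.

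Suppose that $M_j(y_2,y_3)\ne y_2$, and let $w=M_j(y_2,x_3)$. The agent at $x_3$ can avoid her farthest candidate $y_2$ by reporting $y_3$, so $w\ne y_2$. The agent at $y_2$ can obtain $r_j$ by reporting $x_3$. Therefore,
\begin{equation}\label{eq:star}
w\in\{y_0,y_1\},\qquad\text{and}\qquad w=y_0\ \text{ if } r_j=y_0 .
\end{equation}
If instead $M_j(y_2,y_3)=y_2$, then the symmetric argument gives \eqref{eq:star} for $w=M_j(x_2,y_3)$.

Consider the four instances in which, for some $j\in\{1,2\}$, the agents of $F_j$ are at $(y_2,x_3)$ or at $(x_2,y_3)$, and the other two agents are at $y_0$. Each has optimal cost at most $1+\varepsilon/2$. We add up the costs of $M$ on them.
\begin{itemize}
\item In all four instances, the agent near the center pays at least $1-4\varepsilon$.
\item By \eqref{eq:star}, in one instance for each $j$, the agent at $y_2$ or $y_3$ pays at least $2-4\varepsilon$.
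\item For the $j$ with $r_j=y_0$, that instance has $F_j$ at $y_0$. The other two agents then pay at least $2-6\varepsilon$ each.
\end{itemize}
The total is at least $12-36\varepsilon$. The four instances do not depend on $M$, so one of them has expected social cost at least $3-9\varepsilon$. The approximation ratio is at least $(3-9\varepsilon)/(1+\varepsilon/2)$, which exceeds $\rho$ for small $\varepsilon$.
\end{proof}

\begin{corollary}
For the social cost on the class of all trees, the optimal approximation ratio of universally strategyproof mechanisms equals $3$.
\end{corollary}

\section{Conclusion}
We showed that, for the social cost, the optimal ratio of universally strategyproof mechanisms is $5/2$ on the line and $3$ on the class of trees. Together with the asymptotic value $4$ for general metric spaces from~\cite{KV}, this separates the three classes of spaces.

The lower bounds of $5/2$ and $3$ rely on universal strategyproofness, and we do not know whether mechanisms that are only truthful in expectation can do better. Our results also leave open the gap between $15/4$ and $19/5$ for the max cost on general metric spaces~\cite{KV}. Finally, one representative per type may be a useful starting point for three or more facilities, where a single displacement can trigger a chain of further ones.

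\end{document}
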